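\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dg}{\mathcal{D}_\gamma}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Feedback Determines the Approximation Factor in Online\\
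Non-Monotone $\gamma$-Weakly DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\gamma<1$, the usual definition of a $\gamma$-weakly DR-submodular function forces monotonicity. We study its sign-aware version, which agrees with it on monotone functions and contains every nonnegative DR-submodular function. For online and stochastic maximization over down-closed convex bodies, we determine the optimal approximation factor up to absolute constants. It is $\Theta(\gamma^{2})$ with one noisy gradient per round, $\Theta(\gamma^{5/3})$ with one exact gradient, and $\Theta(\gamma^{3/2})$ with two exact gradients. Exponentially many queries do not improve the last exponent. On the cube, the optimal factor is $\Theta(\gamma/\ln(2/\gamma))$ and is reached without feedback. Our algorithms have $O(\sqrt T)$ regret, and the impossibility results hold for i.i.d.\ objectives under a single budget constraint. In particular, online maximization of these objectives is strictly harder than offline maximization.
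\end{abstract}

\section{Introduction}

Diminishing-returns (DR) submodular functions form a class of non-concave objectives that first-order methods can maximize to within a constant factor~\cite{Bian17,HSK17}. They model budget allocation, diversity and probabilistic inference. When returns diminish only approximately, the standard assumption is \emph{$\gamma$-weak DR-submodularity}:
\begin{equation}\label{eq:old}
\nabla F(\bx)\ \ge\ \gamma\,\nabla F(\by)\qquad\text{whenever }\bx\le\by .
\end{equation}
For monotone objectives on a convex set containing the origin, this gives the factor $1-e^{-\gamma}$. The same factor is available online, from one noisy gradient per round~\cite{Zhang22,PQA24}.

Many objectives are not monotone, because additional effort can do harm. Jadav, Singh and Aggarwal~\cite{JSA26} ask how the guarantee degrades with $\gamma$ for such objectives over down-closed convex bodies. They work under~\eqref{eq:old}. However, setting $\bx=\by$ in~\eqref{eq:old} gives $(1-\gamma)\nabla F(\bx)\ge\bzero$. For $\gamma<1$, every function in their class is therefore monotone, and the factor $1-e^{-\gamma}$ already applies.

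The difficulty is that multiplying a negative number by $\gamma$ makes it larger. Santiago and Yoshida~\cite{SY20} met this issue for the submodularity ratio of set functions, and resolved it by dividing negative gains by $\gamma$. Applying their convention to each coordinate gives
\begin{equation}\label{eq:new}
\partial_iF(\bx)\ \ge\ \min\bigl\{\gamma\,\partial_iF(\by),\ \partial_iF(\by)/\gamma\bigr\}\qquad\text{whenever }\bx\le\by .
\end{equation}
We answer the question of~\cite{JSA26} under~\eqref{eq:new}, for objectives that arrive online or are sampled from a distribution.

In the existing online theory, one first proves an approximation factor for a function class. General reductions then carry that factor from one feedback model to another, at a cost in the regret rate~\cite{PNQA24,PA24}. We show that this separation of concerns fails under~\eqref{eq:new}. Removing the noise from a gradient improves the optimal factor by a power of $\gamma$, and so does allowing a second gradient. The proofs rest on three ideas.

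\begin{itemize}
\item \emph{A two-scale inequality.} Suppose that adding mass to the optimum destroys its value at slope $s$. Then the value survives for time about $1/s$. It also stays above about $\gamma s$ for constant time, because negative slopes persist and $F\ge0$. Playing at two scales exploits whichever bound is better.

\item \emph{Control of cancellation.} Positive and negative partial derivatives can cancel along the learner's direction. A second query, placed using the signs of the first, removes this effect. With one query, we limit it by treating small and large coordinates separately.

\item \emph{Resampled roles.} Our hard instances hide one optimum for all rounds, but choose afresh in each round which coordinates help and which harm. The feedback model determines how large a region must look symmetric, and this determines the exponent.
\end{itemize}

\subsection{Our Contribution}

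Table~\ref{tab:main} lists the results. The formal statement is Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Feasible set & Feedback used per round & Factor & Optimal up to a constant against\\
\midrule
down-closed & one noisy gradient & $\gamma^{2}/10$ & one noisy query anywhere\\
down-closed & one exact gradient & $\gamma^{5/3}/16$ & a batch of exact queries\\
down-closed & two exact gradients & $\gamma^{3/2}/6$ & adaptive exact queries\\
cube & none & $\gamma/(7\ln(2/\gamma))$ & adaptive exact queries\\
\bottomrule
\end{tabular}
\caption{Online approximation factors under~\eqref{eq:new}. In the last three rows, the impossibility results allow $e^{\Omega(n)}$ queries.}
\label{tab:main}
\end{table}

\begin{itemize}
\item Each algorithm uses at most one projection per round and has $O(\sqrt T)$ regret. The first gradient is taken at the point played, and the second at another feasible point.

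\item The impossibility results make no computational assumption. They allow value and gradient queries anywhere in the cube. They use i.i.d.\ objectives, so they also apply to stochastic optimization.

\item Each of our hard objectives can be maximized offline to within $1-e^{-\gamma}$. On this subclass, the online and offline factors differ polynomially. On the cube, they differ for the whole class (Corollary~\ref{cor:offline}).
\end{itemize}

\subsection{Related Work}

For $\gamma=1$ and down-closed bodies, the offline factor rose from $1/e$~\cite{FNS11,Bian17} to $0.401$~\cite{BF24}. Aggarwal and Lu~\cite{AL26} went beyond $1/e$ online, and Aggarwal and Du~\cite{AD26} obtained $2\sqrt3-3$ both online and offline. The offline threshold is studied in~\cite{Threshold}. Our subject is the dependence on $\gamma$, and we do not improve these constants.

For monotone weakly DR set functions, $1-e^{-\gamma}$ is optimal~\cite{HFWK19}. For monotone objectives on convex sets that omit the origin, the optimal factor depends on whether infeasible queries are allowed~\cite{Origin}. That separation concerns the location of queries, whereas ours hold with no restriction on location.

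The closest work on non-monotone objectives with $\gamma<1$ is~\cite{SY20}. It bounds sums of marginal gains of a set function and obtains $\gamma e^{-1/\gamma}$ offline under a cardinality constraint. That class differs from ours, and we know of no earlier online guarantee under~\eqref{eq:new}.

We use several established tools. The reduction to online linear optimization follows~\cite{CHK18,PA24}. Sampling gradients at randomly scaled points comes from~\cite{Zhang22}. Hiding a partition by flattening the objective near symmetric points is the method of~\cite{FMV11,Von13}.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are compared coordinatewise. We write $\vee$, $\wedge$ and $\odot$ for the coordinatewise maximum, minimum and product, and set $\bx\oplus\by=\bone-(\bone-\bx)\odot(\bone-\by)$. For $I\subseteq[n]$, the vector $\bx_I$ agrees with $\bx$ on $I$ and is zero elsewhere. The positive and negative parts of the gradient are $\nabla^+F$ and $\nabla^-F$. Both are nonnegative, and $\nabla F=\nabla^+F-\nabla^-F$.

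\begin{definition}
For $\gamma\in(0,1]$, the class $\Dg$ consists of the $C^1$ functions $F:[0,1]^n\to\R_{\ge0}$ that satisfy~\eqref{eq:new} for every $i$. Equivalently, for all $\bx\le\by$,
\begin{equation}\label{eq:parts}
\nabla^+F(\bx)\ \ge\ \gamma\,\nabla^+F(\by)
\qquad\text{and}\qquad
\nabla^-F(\by)\ \ge\ \gamma\,\nabla^-F(\bx).
\end{equation}
\end{definition}

For $\gamma=1$ this is DR-submodularity, and for monotone $F$ it is~\eqref{eq:old}. Two further examples follow directly from~\eqref{eq:parts}.
\begin{itemize}
\item A utility $\varphi\circ G$ lies in $\Dg$ if $G\in\mathcal D_1$, $\varphi\ge0$ is $C^1$, and $\gamma\le\varphi'\le1$.
\item A benefit times a retention rate, $XY$, lies in $\Dg$ if $X,Y\in\Dg$ depend on disjoint coordinates, $X$ is nondecreasing and $Y$ is nonincreasing.
\end{itemize}

For $\gamma<1$, condition~\eqref{eq:new} is not preserved by addition. This cannot be avoided. For any $C^1$ function $F$ and large $M$, the function $F+M\sum_ix_i$ satisfies~\eqref{eq:old}. So a condition that is preserved by addition, and that admits linear functions and those satisfying~\eqref{eq:old}, admits every $C^1$ function. See~\cite{EJ20} for a similar observation about set functions.

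\paragraph{Protocol.}
Let $P\subseteq[0,1]^n$ be compact and convex, with diameter $D$. We assume that it is down-closed: $\bzero\le\bx\le\by\in P$ implies $\bx\in P$. An adversary fixes $F_1,\dots,F_T\in\Dg$. In round $t$, the learner plays $\by_t\in P$ and then queries $F_t$ at points of the cube. It observes only the answers. There are three feedback models.
\begin{itemize}
\item[$\mN$] (\emph{noisy}) There is one query $\bq$. The answer is a random vector with conditional mean $(F_t(\bq),\nabla F_t(\bq))$.
\item[$\mS$] (\emph{single batch}) Answers are exact values and gradients. All queries of a round are chosen before any of them is answered.
\item[$\mA$] (\emph{adaptive}) Answers are exact, and queries may be chosen adaptively.
\end{itemize}
Let $B\ge2$ be a known bound on the values, the gradient norms, the Lipschitz constants of the gradients, and the norms of the answers. The $\alpha$-regret is
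\[
\alpha\max_{\bo\in P}\sum_{t=1}^TF_t(\bo)-\E\sum_{t=1}^TF_t(\by_t).
\]
Call $\alpha$ \emph{attainable} if, for some $K\ge1$, a learner always has $\alpha$-regret at most $(nB)^KT^{1-1/K}$ and makes at most $(nBT)^K$ queries. Here $K$ may depend on $\alpha$ and $\gamma$. Let $\alpha_\mN(\gamma)$, $\alpha_\mS(\gamma)$ and $\alpha_\mA(\gamma)$ be the suprema of the factors attainable over all down-closed $P$.

The next two lemmas hold for every $F\in\Dg$. They are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:mass}
If $\bx\le\by$, then
\[
\gamma\ip{\nabla^+F(\by)}{\bx}\le F(\bx)
\qquad\text{and}\qquad
\gamma\ip{\nabla^-F(\bx)}{\bone-\by}\le F(\by).
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
The following hold for points of the cube.
\begin{enumerate}
\item If $\bx\le\by\le\bz$, then $F(\bz)-F(\by)\le\gamma^{-1}\ip{\nabla^+F(\bx)}{\bz-\by}$.
\item If $M\ge0$ and $\bzero\le\bz-\by\le M\by$, then $F(\bz)\le(1+M/\gamma)F(\by)$.
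\item If $\by\le\by'$ and $\|\by'\|_\infty<1$, then for every $\bz$,
\begin{equation}\label{eq:twoscale}
F(\bz)\ \le\ F(\bz\oplus\by)+\frac{\|\by\|_\infty}{\gamma\,(1-\|\by'\|_\infty)}\,F(\bz\oplus\by').
\end{equation}
\end{enumerate}
\end{lemma}

For $\gamma=1$ and $\by'=\by$, inequality~\eqref{eq:twoscale} is the bound behind measured continuous greedy~\cite{FNS11}. Taking $\by'=\by$ for general $\gamma$ gives
\begin{equation}\label{eq:half}
F(\bo)\le2F(\bo\oplus\by)\qquad\text{whenever }\|\by\|_\infty\le\gamma/2.
\end{equation}
Our exponents below $2$ come from taking $\by'$ much larger than $\by$.

\section{Supporting Results}

This section reduces the algorithms to one-round inequalities, and the impossibility results to the construction of functions of four variables.

A \emph{rule} takes a state $\bx\in P$ and draws an action $\by$ with $\bzero\le\by\le\bx$, without access to $F$. It then uses its feedback to form a vector $\bg$ with $\|\bg\|_2\le B$. It is an \emph{$\alpha$-rule} if
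\begin{equation}\label{eq:rule}
\alpha F(\bo)\ \le\ \E F(\by)+\E\ip{\bg}{\bo-\bx}
\qquad\text{for all }F\in\Dg\text{ and }\bx,\bo\in P.
\end{equation}

\begin{lemma}\label{lem:ogd}
Given an $\alpha$-rule, start at $\bx_1=\bzero$. In round $t$, apply the rule to $\bx_t$ to obtain $\by_t$ and $\bg_t$, and let $\bx_{t+1}$ be the Euclidean projection of $\bx_t+\frac{D}{B\sqrt T}\bg_t$ onto $P$. This learner has $\alpha$-regret at most $DB\sqrt T$.
\end{lemma}

\begin{proof}
The actions are feasible because $P$ is down-closed. Let $\eta=D/(B\sqrt T)$. As in~\cite{Zin03}, projection does not increase the distance to $\bo$, so
\[
2\eta\ip{\bg_t}{\bo-\bx_t}\le\|\bx_t-\bo\|_2^2-\|\bx_{t+1}-\bo\|_2^2+\eta^2B^2 .
\]
Hence $\sum_t\ip{\bg_t}{\bo-\bx_t}\le DB\sqrt T$. Apply~\eqref{eq:rule} conditionally on $\bx_t$ and sum over $t$.
\end{proof}

For the hard instances, take $n=2m$ coordinates, indexed by $[m]\times\{+,-\}$. Fix a rational $p\in(0,1/2]$ and take $m$ with $pm$ an integer. A hidden set $O\subseteq[m]$ has size $pm$. A sign vector $\theta\in\{+,-\}^m$ assigns roles within each pair. For $\bx\in[0,1]^n$, define four averages:
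\begin{itemize}
\item $a$ and $b$ are the averages of $x_{j,\theta_j}$ over $j\in O$ and over $j\notin O$;
\item $c$ and $d$ are the averages of $x_{j,-\theta_j}$ over $j\in O$ and over $j\notin O$.
\end{itemize}
The quantities
\[
u=pa+(1-p)b,\qquad v=pc+(1-p)d
\]
depend on $\bx$ and $\theta$ but not on $O$. The indicator vector of $O\times\{+,-\}$ has $(a,b,c,d)=(1,0,1,0)$ for every $\theta$.

A \emph{profile} is a function $\Psi:[0,1]^4\to\R_{\ge0}$ with Lipschitz gradient. It defines the objective $\bx\mapsto\Psi(a,b,c,d)$. This objective lies in $\Dg$ whenever $\Psi$ does, since averaging preserves order and multiplies each partial derivative by a positive constant. Call $\Psi$ \emph{flat} if, for some $\varepsilon>0$,
\begin{equation}\label{eq:flat}
\Psi(a,b,c,d)=\Psi(u,u,v,v)\qquad\text{whenever }|a-u|<\varepsilon\text{ and }|d-v|<\varepsilon.
\end{equation}
Call it \emph{flat near the diagonal} if~\eqref{eq:flat} holds under the extra condition $|u-v|<\varepsilon$.

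\begin{theorem}\label{thm:hide}
Let $\rho\in[p,1]$ and $P_\rho=\{\bx\in[0,1]^n:\sum_ix_i\le\rho n\}$. Let $\Psi$ be a random profile with finitely many possible values, all in $\Dg$. Suppose that
\[
\E\Psi(1,0,1,0)\ge\tfrac14
\qquad\text{and}\qquad
\E\Psi(\xi,\xi,\xi,\xi)\le\Delta\quad\text{for all }\xi\in[0,\rho].
\]
Suppose also that one of the following holds:
\begin{itemize}
\item the model is $\mA$, and every value of $\Psi$ is flat;
\item the model is $\mS$, and every value of $\Psi$ is flat near the diagonal;
\item the model is $\mN$, and the mean profile $\E\Psi$ is flat.
\end{itemize}
Then there is $c_0>0$ with the following property. For every learner that uses at most $e^{c_0n}$ rounds and queries in total, there is an i.i.d.\ instance on $P_\rho$, with $B=O(n)$, on which its expected average reward is at most $\Delta+o(1)$ as $n\to\infty$. On that instance, a fixed feasible point earns at least $1/4$ per round in expectation. In particular, no $\alpha>4\Delta$ is attainable.
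\end{theorem}

The proof is in Appendix~\ref{app:hide}.

\section{Main Algorithms and Results}

We give a rule and a matching family of profiles for each feedback model, and then treat the cube. The profiles are constructed in Appendix~\ref{app:profiles}. Constants in bounds such as $O(\gamma^2)$ are absolute.

\subsection{One Noisy Gradient}

\paragraph{Rule $\mN$.}
Let $\tau=\gamma/2$. With probability $2/5$, play $\tau\bx$ and set $\bg=\bzero$. Otherwise, play $\xi\bx$ with $\xi$ uniform on $[0,\tau]$, and let $\bg$ be $\gamma/3$ times the gradient estimate at that point.

\begin{proposition}\label{prop:N}
Rule $\mN$ is a $\gamma^2/10$-rule.
\end{proposition}

\begin{proof}
Let $h(\xi)=F(\xi\bx)$, and take $\by=\xi\bx$ with $\xi\le\tau$. Since $\bo\le2(\bone-\by)$, Lemma~\ref{lem:mass} gives $\ip{\nabla^-F(\by)}{\bo}\le2h(\xi)/\gamma$. By~\eqref{eq:half} and Lemma~\ref{lem:compare}(1),
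\[
\frac\gamma2F(\bo)\ \le\ \gamma h(\xi)+\ip{\nabla^+F(\by)}{\bo}
\ \le\ \frac3\gamma h(\xi)+h'(\xi)+\ip{\nabla F(\by)}{\bo-\bx}.
\]
The average of $h'$ over $[0,\tau]$ is at most $2h(\tau)/\gamma$. Averaging over $\xi$ and multiplying by $\gamma/5$ gives~\eqref{eq:rule}, because the estimate is unbiased.
\end{proof}

A single noisy answer can be made to depend only on the mean objective. The adversary can then mask a slope of $\gamma$ in one objective by a slope of $-\gamma$ in another. The masking objective needs value only about $\gamma^2$ to remain nonnegative.

\begin{proposition}\label{prop:Nhard}
For $\gamma\le10^{-3}$, the hypotheses of Theorem~\ref{thm:hide} can be met in model $\mN$ with $\Delta=O(\gamma^2)$.
\end{proposition}

\subsection{One Exact Gradient}

An exact gradient reveals its positive part. We use it to learn the small coordinates of the state, where little cancellation is possible. The large coordinates are all set to a common level.

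\paragraph{Rule $\mS$.}
Let $p=\gamma^{1/3}/2$, $\bar\sigma=\gamma^{2/3}$ and $\tau=\gamma^{2/3}/2$. Put
\[
H=\{i:x_i\ge p\},\qquad L=[n]\setminus H,\qquad \by(\sigma,\eta)=\sigma\bx_L+\eta\bone_H .
\]
Draw $\sigma$ uniformly from $[0,\bar\sigma]$. Play
\[
\by(\sigma,0),\quad\by(\bar\sigma,0),\quad\by(\sigma,\tau),\quad\by(\sigma,p)
\qquad\text{with probabilities}\quad\tfrac18,\ \tfrac18,\ \tfrac38,\ \tfrac38 .
\]
All four points lie below $\bx$. In the first case, set $\bg=\gamma^{2/3}\bigl(\nabla^+F(\by(\sigma,0))\bigr)_L$. Otherwise set $\bg=\bzero$.

\begin{proposition}\label{prop:S}
Rule $\mS$ is a $\gamma^{5/3}/16$-rule.
\end{proposition}

\begin{proof}
Write $h(\sigma,\eta)=F(\by(\sigma,\eta))$. Fix $\sigma\le\bar\sigma$, and let
\[
\by=\by(\sigma,0),\qquad\bw=(\nabla^+F(\by))_L,\qquad\bz=\bo_H\oplus\by .
\]
We have $\|\by\|_\infty\le\bar\sigma p=\gamma/2$ and $\bzero\le(\bo\oplus\by)-\bz\le\bo_L$. So~\eqref{eq:half} and Lemma~\ref{lem:compare}(1) give
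\begin{equation}\label{eq:S1}
\tfrac12F(\bo)\ \le\ F(\bz)+\gamma^{-1}\ip{\bw}{\bx}+\gamma^{-1}\ip{\bw}{\bo-\bx}.
\end{equation}

\emph{Small coordinates.} Since $\bx_L\le2p(\bone-\by)$, Lemma~\ref{lem:mass} yields
\[
\ip{\bw}{\bx}=\ip{\nabla F(\by)}{\bx_L}+\ip{\nabla^-F(\by)}{\bx_L}
\le\partial_\sigma h(\sigma,0)+\frac{2p}{\gamma}h(\sigma,0).
\]
Both $2p/\gamma$ and $1/\bar\sigma$ equal $\gamma^{-2/3}$. Averaging over $\sigma$ and using $h(0,0)\ge0$, we get
\begin{equation}\label{eq:S2}
\gamma^{-1}\E\ip{\bw}{\bx}\ \le\ \gamma^{-5/3}\bigl(h(\bar\sigma,0)+\E h(\sigma,0)\bigr).
\end{equation}

\emph{Large coordinates.} As $\tau\le p\le1/2$, inequality~\eqref{eq:twoscale} gives
\[
F(\bz)\le F(\bz\oplus\tau\bone_H)+\gamma^{-1/3}F(\bz\oplus p\bone_H).
\]
For $\eta\in\{\tau,p\}$, the point $\bz\oplus\eta\bone_H$ equals $\bo_H\oplus\by(\sigma,\eta)$. It exceeds $\by(\sigma,\eta)$ by at most $\bone_H\le\by(\sigma,\eta)/\eta$. By Lemma~\ref{lem:compare}(2), its value is at most $(1+\frac1{\gamma\eta})h(\sigma,\eta)\le\frac{3}{2\gamma\eta}h(\sigma,\eta)$. Therefore
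\begin{equation}\label{eq:S3}
F(\bz)\ \le\ 3\gamma^{-5/3}\bigl(h(\sigma,\tau)+h(\sigma,p)\bigr).
\end{equation}
Average~\eqref{eq:S1} over $\sigma$, substitute~\eqref{eq:S2} and~\eqref{eq:S3}, and multiply by $\gamma^{5/3}/8$. The result is~\eqref{eq:rule}.
\end{proof}

In the hard instances, queries chosen before $\theta$ is seen have $u\approx v$. The profile therefore needs to be symmetric only in a thin strip. Inside that strip, steep slopes in $u$ and $v$ can cancel.

\begin{proposition}\label{prop:Shard}
For $\gamma\le10^{-3}$, the hypotheses of Theorem~\ref{thm:hide} can be met in model $\mS$ with $\Delta=O(\gamma^{5/3})$.
\end{proposition}

\subsection{Two Exact Gradients}

\paragraph{Rule $\mA$.}
Draw $\xi$ uniformly from $\{\sqrt\gamma/2,\,1/2\}$ and play $\by=\xi\bx$. Query the gradient at $\by$, and let $I=\{i:\partial_iF(\by)>0\}$. Draw $\sigma$ uniformly from $[0,1]$ and query the gradient at $\by-\sigma\by_I$. Set
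\[
\bw=\bigl(\nabla F(\by-\sigma\by_I)\bigr)_I,\qquad \bg=\tfrac23\,\xi\,\bw .
\]

\begin{proposition}\label{prop:A}
Rule $\mA$ is a $\gamma^{3/2}/6$-rule.
\end{proposition}

\begin{proof}
Fix $\xi$. The second query lies below $\by$, so $\bw\ge\bzero$ by~\eqref{eq:parts}. Moreover, $\nabla^+F(\bz)\le\bw/\gamma$ for every $\bz\ge\by$. To see this, compare $\bz$ with the second query on $I$, and with $\by$ outside $I$. Integrating from $\by$ to $\bo\oplus\by$ gives
\[
\gamma F(\bo\oplus\by)\le\gamma F(\by)+\ip{\bw}{\bo}.
\]
By the fundamental theorem of calculus,
\[
\xi\,\E_\sigma\ip{\bw}{\bx}=F(\by)-F(\by-\by_I)\le F(\by).
\]
Since $\frac23(1+\gamma\xi)\le1$, it follows that
\[
\tfrac23\gamma\xi\,F(\bo\oplus\xi\bx)\ \le\ F(\by)+\E_\sigma\ip{\bg}{\bo-\bx}.
\]
The average of the left side over the two values of $\xi$ is
\[
\frac{\gamma^{3/2}}6\Bigl(F\bigl(\bo\oplus\tfrac{\sqrt\gamma}2\bx\bigr)+\gamma^{-1/2}F\bigl(\bo\oplus\tfrac12\bx\bigr)\Bigr).
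\]
By~\eqref{eq:twoscale}, this is at least $\gamma^{3/2}F(\bo)/6$.
\end{proof}

The matching profile is a benefit times a retention rate. The learner must act before it knows which coordinates belong to which factor.

\begin{proposition}\label{prop:Ahard}
For $\gamma\le10^{-3}$, the hypotheses of Theorem~\ref{thm:hide} can be met in model $\mA$ with $\rho=1/2$ and $\Delta=O(\gamma^{3/2})$.
\end{proposition}

\subsection{The Cube}

For submodular set functions, a uniformly random set has a quarter of the optimal value in expectation~\cite{FMV11}. For $\Dg$, we randomize the density as well.

\begin{proposition}\label{prop:cube}
There is a random $\xi\in[0,1]$, whose law depends only on $\gamma$, such that every $F\in\Dg$ satisfies
\[
\E F(\xi\bone)\ \ge\ \frac{\gamma}{7\ln(2/\gamma)}\,\max_{\bo\in[0,1]^n}F(\bo).
\]
\end{proposition}

\begin{proof}
Let $h(\xi)=F(\xi\bone)$ and $\bz(\xi)=\xi\bone+(1-2\xi)\bo$. Put $\tau=\gamma/4$ and $\bo'=\bo\oplus\frac{\tau}{1-\tau}\bone$, so that $\bz(\tau)=(1-\tau)\bo'$. Parts (3) and (2) of Lemma~\ref{lem:compare} give
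\[
F(\bo)\le\tfrac32F(\bo')\le\tfrac32\cdot\tfrac43F(\bz(\tau))=2F(\bz(\tau)).
\]
For $0<\xi\le1/2$ we have $\xi\bone\le\bz(\xi)\le(1-\xi)\bone$. The two parts of Lemma~\ref{lem:mass} then give $\gamma\xi\|\nabla F(\bz(\xi))\|_1\le h(\xi)+h(1-\xi)$. Since $\|\bz'(\xi)\|_\infty\le1$,
\[
\tfrac12F(\bo)\ \le\ h(\tfrac12)+\int_\tau^{1/2}\frac{h(\xi)+h(1-\xi)}{\gamma\xi}\,d\xi .
\]
The right side integrates $h$ against a measure of mass $1+\frac2\gamma\ln\frac2\gamma\le\frac{7}{2\gamma}\ln\frac2\gamma$. Normalize this measure.
\end{proof}

The logarithm is necessary, because the adversary can also choose a random scale in each round.

\begin{proposition}\label{prop:cubehard}
For $\gamma\le10^{-3}$, the hypotheses of Theorem~\ref{thm:hide} can be met in model $\mA$ with $\rho=1$ and $\Delta=O(\gamma/\ln(2/\gamma))$.
\end{proposition}

\subsection{The Main Result}

Call a function \emph{unate} if it is nondecreasing in some coordinates and nonincreasing in all the others.

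\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\gamma\in(0,1]$,
\[
\frac{\gamma^{2}}{10}\le\alpha_\mN(\gamma)\le C\gamma^{2},\qquad
\frac{\gamma^{5/3}}{16}\le\alpha_\mS(\gamma)\le C\gamma^{5/3},\qquad
\frac{\gamma^{3/2}}{6}\le\alpha_\mA(\gamma)\le C\gamma^{3/2}.
\]
The factors on the left are attained with regret at most $DB\sqrt T$, using one, one and two gradient queries per round, respectively. For $P=[0,1]^n$, the optimal factor is $\Theta(\gamma/\ln(2/\gamma))$ in all three models. All upper bounds hold already for i.i.d.\ unate objectives on the bodies $P_\rho$.
\end{theorem}

\begin{proof}
The guarantees follow from Lemma~\ref{lem:ogd} with Propositions~\ref{prop:N}, \ref{prop:S} and~\ref{prop:A}, and from Proposition~\ref{prop:cube}. For $\gamma\le10^{-3}$, the upper bounds follow from Theorem~\ref{thm:hide} with Propositions~\ref{prop:Nhard}, \ref{prop:Shard}, \ref{prop:Ahard} and~\ref{prop:cubehard}. Every profile in Appendix~\ref{app:profiles} is unate. For larger $\gamma$, use the trivial bound $\alpha\le1$ and enlarge $C$.
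\end{proof}

The same factors are optimal for maximizing $\E F$ from independent samples $F\in\Dg$, when each sample is queried as in one round. For the guarantees, output the action of a uniformly random round. For the upper bounds, treat the output as one more action, since the proof of Theorem~\ref{thm:hide} bounds each round separately.

\begin{corollary}\label{cor:offline}
Offline maximization admits better factors than online maximization in model $\mA$, for all sufficiently small $\gamma$. Up to arbitrarily small additive error:
\begin{enumerate}
\item For unate members of $\Dg$ on down-closed bodies, the factor $1-e^{-\gamma}$ is achievable offline. The optimal online factor is $\Theta(\gamma^{3/2})$.
\item For all of $\Dg$ on the cube, the factor $\gamma/(2+\gamma)$ is achievable offline. The optimal online factor is $\Theta(\gamma/\ln(2/\gamma))$.
\end{enumerate}
\end{corollary}

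The offline algorithms assume a $B$-Lipschitz gradient and make polynomially many queries. They are given in Appendix~\ref{app:offline}.

\section{Conclusion}

Once weak diminishing returns is formulated so that it allows non-monotone objectives, the optimal online factor depends on the feedback. On down-closed bodies, the exponent of $\gamma$ is $2$, $5/3$ or $3/2$, and two gradient queries already reach the best of these. We have not determined the leading constants, and our bounds do not separate the three models when $\gamma$ is close to $1$. The bound for model $\mN$ uses worst-case bounded noise. Fixed noise laws and exact bandit feedback remain to be understood.

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:prelim}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $I=\{i:\partial_iF(\by)>0\}$. The segment from $\bx-\bx_I$ to $\bx$ lies below $\by$. Along it, $\partial_iF\ge\gamma\partial_iF(\by)$ for all $i\in I$. Thus
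\[
F(\bx)\ge F(\bx-\bx_I)+\gamma\ip{\nabla^+F(\by)}{\bx}\ge\gamma\ip{\nabla^+F(\by)}{\bx}.
\]
Next let $J=\{i:\partial_iF(\bx)<0\}$. The segment from $\by$ to $\by+(\bone-\by)_J$ lies above $\bx$. Along it, $\partial_iF\le\gamma\partial_iF(\bx)$ for all $i\in J$. Thus
\[
0\le F\bigl(\by+(\bone-\by)_J\bigr)\le F(\by)-\gamma\ip{\nabla^-F(\bx)}{\bone-\by}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
At a point $\bq$ of the segment from $\by$ to $\bz$, the derivative along the segment is at most $\ip{\nabla^+F(\bq)}{\bz-\by}$. For (1), use $\nabla^+F(\bq)\le\nabla^+F(\bx)/\gamma$. For (2), the derivative is at most $M\ip{\nabla^+F(\bq)}{\by}\le MF(\by)/\gamma$ by Lemma~\ref{lem:mass}.

For (3), let $\mu=\|\by\|_\infty/(1-\|\by'\|_\infty)$. The segment from $\bz$ to $\bz\oplus\by$ has direction
\[
(\bone-\bz)\odot\by\ \le\ \mu\bigl(\bone-(\bz\oplus\by')\bigr),
\]
and it lies below $\bz\oplus\by'$. By Lemma~\ref{lem:mass}, the derivative along it is at least $-\mu F(\bz\oplus\by')/\gamma$. Integrate.
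\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

Choose $O$ uniformly at random. In each round, independently draw a uniform sign vector $\theta_t$ and a copy $\Psi_t$ of $\Psi$. Let $F_t$ be the resulting objective. Given $O$, these objectives are i.i.d. Their values, gradients and smoothness constants are bounded independently of $n$. The indicator of $O\times\{+,-\}$ lies in $P_\rho$ and has expected value at least $1/4$.

\paragraph{Models $\mA$ and $\mS$.}
Fix one $\varepsilon$ that works for every value of $\Psi$. Consider a \emph{reference run} in which round $t$ uses the function $\bar F_t(\bx)=\Psi_t(u,u,v,v)$. This run is independent of $O$. Count each action as an additional query of its round.

Condition on the reference run. At each query, $a$ is the mean of $pm$ numbers sampled without replacement from a list in $[0,1]$ with mean $u$. Similarly, $d$ is the mean of $(1-p)m$ numbers from a list with mean $v$. Hoeffding's inequality~\cite{Hoe63} gives
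\[
\Pr\bigl[\,|a-u|\ge\varepsilon\text{ or }|d-v|\ge\varepsilon\,\bigr]\le4e^{-2\varepsilon^2pm}.
\]
If a point $\bx$ is chosen independently of $\theta_t$, then $u-v=\frac1m\sum_j\pm(x_{j,+}-x_{j,-})$ with independent uniform signs. Hence
\begin{equation}\label{eq:balance}
\Pr\bigl[\,|u-v|\ge\varepsilon\,\bigr]\le2e^{-\varepsilon^2m/2},
\qquad \E|u-v|\le m^{-1/2}.
\end{equation}
This applies to every action. In model $\mS$, it applies to every query as well.

For small enough $c_0$, a union bound shows that, with probability $1-o(1)$, all queries of the reference run satisfy the relevant flatness conditions. These conditions are open, so $F_t$ and $\bar F_t$ have equal values and gradients at those points. By induction on the queries, the true run with the same random choices then coincides with the reference run.

For a feasible action, $(u+v)/2$ is its mean coordinate. This is at most $\rho$ and is independent of $(\theta_t,\Psi_t)$. The profiles are Lipschitz, so~\eqref{eq:balance} bounds the expected reference reward in each round by $\Delta+O(m^{-1/2})$. Rewards are bounded, so the true expected reward in each round is at most $\Delta+o(1)$. Some fixed $O$ then gives the claimed average. This argument did not use $\Psi_t\in\Dg$.

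\paragraph{Model $\mN$.}
Let the constant $M$ bound all values and partial derivatives in absolute value. When the exact answer is $\bz\in\R^{n+1}$, let the oracle return
\[
\pm(n+1)M\,\mathbf e_i\quad\text{with probability}\quad\frac{1\pm z_i/M}{2(n+1)}
\qquad(1\le i\le n+1).
\]
This answer is unbiased and has norm $O(n)$. Its law is affine in $\bz$.

The action and the single query of round $t$ are independent of $\Psi_t$, and $\Psi_t$ affects later rounds only through the answer. So replacing every $\Psi_t$ by $\E\Psi$ changes neither the law of the learner's observations nor its expected rewards. A learner in model $\mA$ can simulate the noise. The previous case, applied to the flat profile $\E\Psi$, gives the claim.

\paragraph{Attainability.}
Suppose that $\alpha>4\Delta$ is attainable with exponent $K$. Take $T$ to be a sufficiently large power of $n$. The learner then makes polynomially many queries and has $\alpha$-regret $o(T)$. But its expected $\alpha$-regret on the instance above is at least $(\alpha/4-\Delta-o(1))T$, a contradiction.\qed

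\section{Construction of the Hard Profiles}\label{app:profiles}

Throughout, $\gamma\le10^{-3}$. We check membership in $\Dg$ with the following criterion.

\begin{lemma}\label{lem:envelope}
Suppose that each variable $i$ of a profile $\Psi$ has an envelope function $M_i\ge0$ such that either
\begin{itemize}
\item $M_i$ is nonincreasing and $\gamma M_i\le\partial_i\Psi\le M_i$, or
\item $M_i$ is nondecreasing and $\gamma M_i\le-\partial_i\Psi\le M_i$.
\end{itemize}
Then $\Psi$ is unate and lies in $\Dg$.
\end{lemma}

\begin{proof}
Let $\bx\le\by$. In the first case, $\partial_i\Psi(\bx)\ge\gamma M_i(\bx)\ge\gamma M_i(\by)\ge\gamma\partial_i\Psi(\by)\ge0$. In the second, $-\partial_i\Psi(\by)\ge\gamma M_i(\by)\ge\gamma M_i(\bx)\ge-\gamma\partial_i\Psi(\bx)\ge0$.
\end{proof}

Let $\kappa(z)=\max\{1-z,0\}^2$ for $z\ge0$. Then $-2\le\kappa'\le0$, and $z\kappa(z)\le1$. Given $\varepsilon>0$, fix a smooth odd function $\zeta$ with
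\[
\zeta(z)=z\ \text{ for }|z|\le\varepsilon,\qquad0\le\zeta'\le1,\qquad|\zeta|\le2\varepsilon .
\]
Define
\[
\tilde a=a-\zeta(a-u),\qquad\tilde d=d-\zeta(d-v).
\]
The number $\tilde a$ lies between $a$ and $u$, and equals $u$ when $|a-u|\le\varepsilon$. The same holds for $\tilde d$, $d$ and $v$. Since $a-u=(1-p)(a-b)$ and $d-v=p(d-c)$,
\begin{equation}\label{eq:tilde}
\partial_a\tilde a=1-(1-p)\zeta',\quad\partial_b\tilde a=(1-p)\zeta',\quad
\partial_c\tilde d=p\zeta',\quad\partial_d\tilde d=1-p\zeta' .
\end{equation}
All four derivatives lie in $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:Nhard}}

Let $\beta=p=\rho=1/\lfloor1/(12\gamma)\rfloor$, so that $12\gamma\le\beta\le24\gamma$. Let $\varepsilon=\beta/8$. Choose $\Psi$ uniformly from
\[
\Psi_1=\kappa\bigl(2(1-\tilde a)\bigr)+\beta(a+u),\qquad
\Psi_2=2\beta^2-\beta^2(a-u)-(\beta-\beta^2)\zeta(a-u).
\]
Both are nonnegative, and neither depends on $c$ or $d$. The derivatives $\partial_a\Psi_1$ and $\partial_b\Psi_1$ lie in $[\beta/2,6]$. Also, $-\partial_a\Psi_2=\partial_b\Psi_2$ lies in $[(1-p)\beta^2,(1-p)\beta]$. So Lemma~\ref{lem:envelope} applies with constant envelopes.

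When $|a-u|<\varepsilon$,
\[
\Psi_1+\Psi_2=\kappa\bigl(2(1-u)\bigr)+2\beta u+2\beta^2 .
\]
Thus $\E\Psi$ is flat, and $\E\Psi(\xi,\xi,\xi,\xi)\le2\beta^2$ for $\xi\le\rho$. Finally, $\E\Psi(1,0,1,0)\ge\kappa(4\varepsilon)/2\ge1/4$.\qed

\subsection{Proofs of Propositions~\ref{prop:Ahard} and~\ref{prop:cubehard}}

Let $p=1/2$, $\beta=6\gamma$ and $\varepsilon=\beta/8$. For $2\le r,s\le1/\beta$, define the flat profile
\[
\Psi_{r,s}=XY,\qquad
X=\kappa\bigl(r(1-\tilde a)\bigr)+\beta ru,\qquad
Y=\kappa(s\tilde d)+\beta s(1-v).
\]
By~\eqref{eq:tilde}, the derivatives of $X$ in $a$ and $b$ lie in $[\beta r/2,3r]$. The derivatives of $-Y$ in $c$ and $d$ lie in $[\beta s/2,3s]$. Lemma~\ref{lem:envelope} applies with envelope $3rY$ for $a,b$ and envelope $3sX$ for $c,d$.

At $(1,0,1,0)$, both $1-\tilde a$ and $\tilde d$ are at most $2\varepsilon$. Hence $\Psi_{r,s}(1,0,1,0)\ge\kappa(1/4)^2\ge1/4$. On the diagonal,
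\begin{equation}\label{eq:diag}
\Psi_{r,s}(\xi,\xi,\xi,\xi)=\bigl(\kappa(r(1-\xi))+\beta r\xi\bigr)\bigl(\kappa(s\xi)+\beta s(1-\xi)\bigr).
\end{equation}

For Proposition~\ref{prop:Ahard}, take $r=2$ and $s=\beta^{-1/2}$. If $\xi\le1/2$, the first factor in~\eqref{eq:diag} is $2\beta\xi$. The product is then at most $2\beta/s+\beta^2s/2\le3\beta^{3/2}$.

For Proposition~\ref{prop:cubehard}, let $J=\lfloor\log_4(1/\beta)\rfloor$. Take $r=s=2^j$ with $j$ uniform on $\{1,\dots,J\}$. Since $s\ge2$, we have $\kappa(s\xi)\kappa(s(1-\xi))=0$. So~\eqref{eq:diag} is at most
\[
\beta\,s\xi\,\kappa(s\xi)+\beta\,s(1-\xi)\,\kappa\bigl(s(1-\xi)\bigr)+\beta^2s^2/4 .
\]
The first term is at most $\beta s\xi$ and vanishes when $s\xi\ge1$. Its sum over $j$ is therefore at most $2\beta$. The same holds for the second term. The third sums to at most $\beta/3$. Hence $\Delta=5\beta/J$ works for all $\xi\in[0,1]$.\qed

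\subsection{Proof of Proposition~\ref{prop:Shard}}

Let $k=\lfloor(12\gamma)^{-1/3}\rfloor\ge4$, and set
\[
p=\rho=1/k,\qquad s=k^2,\qquad\beta=k^{-3}\in[12\gamma,24\gamma].
\]
Fix a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-\beta,\beta]$ and vanishes outside $[-2\beta,2\beta]$. Fix a smooth $Z:\R\to[0,6\beta]$ with $0\le Z'\le1$ and $Z'=1$ on $[-2\beta,2\beta]$. The parameter $\varepsilon\le\beta/8$ is chosen below. Define
\begin{gather*}
\hat a=a-\omega(u-v)\,\zeta(a-u),\qquad\chi(z)=\kappa\bigl(2(1-z)\bigr)+\beta z,\\
X=\chi(\hat a)+\beta u,\qquad Y=\kappa(s\tilde d)+\beta s(1-v),\\
\Psi=XY+\frac\beta p\,Z(u-v)+\frac{\beta^2}p\,(1+u-v).
\end{gather*}
Here $\hat a\in[0,1]$ and $\Psi\ge0$. Flattening reduces the slope in $a$, but only inside the strip $|u-v|\le2\beta$. The term containing $Z$ restores the slope there.

\paragraph{Values.}
The profile is flat near the diagonal, since there $\hat a=u$ and $\tilde d=v$. As before, $\Psi(1,0,1,0)\ge\kappa(1/4)^2\ge1/4$. At a diagonal point with $\xi\le p$, we have $X=2\beta\xi$. Hence
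\[
\Psi(\xi,\xi,\xi,\xi)\le\frac{2\beta}s+2\beta^2sp+\frac{7\beta^2}p=11k^{-5}=11\beta^{5/3}.
\]

\paragraph{Membership in $\Dg$.}
Let $X_0=\chi(a)+\beta u$ and $\lambda=\omega(u-v)\zeta'(a-u)\in[0,1]$. The function $X_0$ is nondecreasing, and $Y$ is nonincreasing. Moreover,
\[
\beta\le\chi'\le4+\beta,\qquad Y\le2,\qquad
p\beta s\le-\partial_cY\le3ps,\qquad(1-p)\beta s\le-\partial_dY\le3s .
\]
Differentiate $\Psi$, omit the terms containing $\omega'\zeta$, and replace $X$ by $X_0$. For fixed $\beta$, these changes are uniformly $O(\varepsilon)$. We may therefore choose $\varepsilon$ so that each of the following holds with additive error at most $\beta^2/2$:
\begin{align*}
\partial_a\Psi&\approx\bigl(\chi'(\hat a)(1-(1-p)\lambda)+\beta p\bigr)Y+\beta Z'+\beta^2,\\
\partial_b\Psi&\approx(1-p)\bigl[(\chi'(\hat a)\lambda+\beta)Y+(\beta Z'+\beta^2)/p\bigr],\\
-\partial_c\Psi&\approx-X_0\,\partial_cY+\beta Z'+\beta^2,\\
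-\partial_d\Psi&\approx-X_0\,\partial_dY+(1-p)(\beta Z'+\beta^2)/p .
\end{align*}
Take the envelopes
\[
M_a=6(Y+\beta),\quad M_b=6(Y+\beta/p),\quad
M_c=6(psX_0+\beta),\quad M_d=6(sX_0+\beta/p).
\]
The first two are nonincreasing, and the last two are nondecreasing. Each displayed quantity, including its error, is at most its envelope. It remains to show that it is at least $\beta/12$ times its envelope.
\begin{itemize}
\item If $\lambda=0$, then $\partial_a\Psi\ge\beta Y+\beta^2/2$. If $\lambda>0$, then $Z'=1$, and $Y\le2$ gives $\partial_a\Psi\ge\beta+\beta^2/2\ge\beta(Y+\beta)/2$.
\item Since $p\le1/4$, we have $\partial_b\Psi\ge\frac34\beta(Y+\beta/p)-\beta^2/2\ge\frac12\beta(Y+\beta/p)$.
\item We have $-\partial_c\Psi\ge\beta psX_0+\beta^2/2$.
\item We have $-\partial_d\Psi\ge\frac34\beta(sX_0+\beta/p)-\beta^2/2\ge\frac12\beta(sX_0+\beta/p)$.
\end{itemize}
As $\beta/12\ge\gamma$, Lemma~\ref{lem:envelope} completes the proof.\qed

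\section{Proof of Corollary~\ref{cor:offline}}\label{app:offline}

The online statements are part of Theorem~\ref{thm:main}.

For (1), query $\nabla F(\bzero)$. If $\partial_iF(\bzero)\le0$, then~\eqref{eq:parts} shows that $F$ is nonincreasing in coordinate $i$. Since $P$ is down-closed, fixing all such coordinates at zero preserves the optimum. By unateness, the remaining function is monotone, so it satisfies~\eqref{eq:old}. For a smooth nonnegative monotone function satisfying~\eqref{eq:old} on a convex set containing the origin, polynomially many gradient queries give the factor $1-e^{-\gamma}$, up to any additive error~\cite{Zhang22,PQA24}.

For (2), we adapt the double greedy algorithm of~\cite{BFNS15}. Let $1/\delta$ be an integer, and start with $\bx=\bzero$ and $\by=\bone$. While some $i$ has $x_i<y_i$, let
\[
U=(\nabla^+F(\bx))_i,\qquad V=(\nabla^-F(\by))_i .
\]
With probability $U/(U+V)$, raise $x_i$ by $\delta$. Otherwise lower $y_i$ by $\delta$. If $U=V=0$, raise $x_i$; in this case $\partial_iF(\bx)=0$ by~\eqref{eq:parts}.

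Let $\bo$ be a maximizer and put $\bz=(\bo\vee\bx)\wedge\by$. By~\eqref{eq:parts}, raising $x_i$ decreases $F(\bz)$ by at most $\delta V/\gamma$. Lowering $y_i$ decreases it by at most $\delta U/\gamma$. So the expected change in $F(\bx)+F(\by)+\gamma F(\bz)$ is at least
\[
\delta\,\frac{(U-V)^2}{U+V}-\frac{B\delta^2}2\ \ge\ -\frac{B\delta^2}2,
\]
where the fraction is read as zero if $U=V=0$. Initially this potential is at least $\gamma F(\bo)$. After $n/\delta$ steps we have $\bx=\by=\bz$, and therefore
\[
(2+\gamma)\,\E F(\bx)\ \ge\ \gamma F(\bo)-nB\delta/2 .
\]
Taking $\delta$ small proves the claim.\qed

\end{document}
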